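# Robust improvement in estimating the inverse scatter matrix of an elliptically symmetric distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the residual sum of products matrix, with $n$ degrees of freedom, in a jointly elliptically symmetric model of dimension $p$. The usual estimators of the inverse scatter matrix are $aS^+$, where $a>0$ and $S^+$ is the Moore–Penrose inverse. We work under the loss $\mathrm{tr}(\hat\Sigma^{-1}-\Sigma^{-1})^2$ and assume only that these estimators have finite risk, which requires $|n-p|\ge4$. For $p\ge3$ we give one explicit positive definite matrix $D_*(S)$ such that $aD_*$ improves on $aS^+$ for every $a$ and every density generator. This removes the bounds on the generator and the restrictions on $a$ in the domination results of Fourdrinier, Mezoued and Wells (2016). The condition $p\ge3$ is sharp: for $p\le2$, no function of $S$ improves on $aS^+$ for all generators at once. For $p\ge n+4$, a simpler estimator improves on $aS^+$ under every left-spherical law for which $S$ has rank $n$ and the risk is finite. This last model includes independent elliptical observations.

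*AMS 2010 subject classifications:* 62H12, 62F10, 62C15.

*Keywords:* Elliptically symmetric distributions; Inverse scatter matrix; Moore–Penrose inverse; Quadratic loss; Robust improvement; Stein–Haff identity.

## 1. Introduction

Discriminant rules, Mahalanobis distances and generalized least squares all depend on a covariance matrix through its inverse. For normal data, estimators that dominate multiples of the inverse sample covariance matrix were obtained by Efron and Morris [9], Haff [12], Dey [8] and Tsukuma and Konno [21], among others. Kubokawa and Srivastava [15] treated the case where the dimension exceeds the sample size, and Chételat and Wells [7] the case of a singular population covariance matrix.

Much of the recent work has other aims. Bodnar, Gupta and Parolya [4] and Bodnar, Derumigny and Parolya [3] derive shrinkage estimators that are optimal in a large-dimensional limit. Yekutieli, Xiang, Wallin and Bogdan [23] approximate the best orthogonally invariant rule by a hierarchical Bayes procedure. Our concern is exact domination, for fixed $n$ and $p$ and all scatter matrices, when the shape of the distribution is unknown.

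Let $X\in\mathbb R^p$ and the $p\times n$ matrix $U$ have joint density

$$
(x,u)\mapsto|\Sigma|^{-(n+1)/2}f\big((x-\theta)^\top\Sigma^{-1}(x-\theta)+\mathrm{tr}(\Sigma^{-1}uu^\top)\big),\tag{1.1}
$$

where $\theta$ and the positive definite matrix $\Sigma$ are unknown. We call $f$ the generator and put $S=UU^\top$. An estimator $\hat\Sigma^{-1}$, always taken to be symmetric, has risk

$$
R(\hat\Sigma^{-1})=E_{\theta,\Sigma}\big[\mathrm{tr}(\hat\Sigma^{-1}-\Sigma^{-1})^2\big].\tag{1.2}
$$

The reference estimators are $aS^+$, $a>0$, where $S^+=S^{-1}$ if $p\le n$. With $k=(n+1)p$, their risk is finite exactly when

$$
|n-p|\ge4\qquad\text{and}\qquad\int_0^1t^{k/2-3}f(t)\,dt<\infty\tag{1.3}
$$

(see Section 2). Given the first condition, the second holds for every $f$ that is bounded near the origin.

For Stein-type losses, improvements found under normality are known to persist in elliptical models; see Kubokawa and Srivastava [14] and Tsukuma [20]. The loss in (1.2) was studied by Fourdrinier, Mezoued and Wells [11]. With $F(t)=\frac12\int_t^\infty f(s)\,ds$, their main result, Theorem 2.1, gives sufficient conditions for improving on $aS^+$ when

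$$
F(t)/f(t)\le b\quad\text{for all }t.\tag{1.4}
$$

This excludes the Student distributions. Their Corollary 2.1, on orthogonally invariant estimators, needs $a\ge b(|n-p|-3)$. Their Theorems 3.1 and 3.2 need a positive lower bound on $F/f$ as well as an upper bound on $a$, and Theorem 3.2, for singular $S$, needs $p\ge3n^2/(n-2)$. Since their conditions involve $f$, they observe that the improvement is not robust over the elliptical class. Boukehil, Fourdrinier, Mezoued and Strawderman [5] later extended Wishart improvements to scale mixtures of Wishart matrices, for a family of losses that includes (1.2).

In this article we determine when a robust improvement exists. Under (1.3) alone, Theorem 2.1 below gives the following answer.

* If $p\ge3$, there is an explicit positive definite $D_*(S)$, depending on neither $a$ nor $f$, such that $aD_*$ has strictly smaller risk than $aS^+$ for all $a$, $f$, $\theta$ and $\Sigma$.
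* If $p\le2$, then for no $a$ does a function of $S$ improve on $aS^+$ simultaneously for all generators.

To our knowledge neither statement is known, even for the class of normal generators $f(t)\propto e^{-t/(2v)}$, $v>0$. For $p\ge n+4$, Theorem 3.1 also gives an improvement outside the model (1.1), valid for left-spherical laws with finite risk.

Several ingredients are borrowed. Corrections proportional to $S/\mathrm{tr}(S^2)$ go back to Dey [8]; see also [21]. The separation of radius and direction is classical [10], as is the integration by parts of Stein [19] and Haff [13]. Lemma 2.3 adapts the ordering argument of Sheena and Takemura [18]. The proof for $p=2$ is a variant of Blyth's method [2] in the form given by Brown and Hwang [6]. What we add is a normalization that makes the improvement independent of $a$ and $f$, and a pair of different priors that rules out such an improvement for $p=2$.

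Section 2 constructs $D_*$ and contains the main theorem. Section 3 deals with an Efron–Morris type estimator under left-spherical laws. Section 4 gives examples, and Section 5 lists some open questions. The technical proofs are in the Appendix.

Throughout, $\Omega=\Sigma^{-1}$, $m=n\wedge p$ and $d=|n-p|$, so that $np=m(m+d)$. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$, and $\mathcal O_p$ for the orthogonal group. The decomposition $S=H_1LH_1^\top$ has $L=\mathrm{diag}(l_1,\dots,l_m)$ with $l_1>\dots>l_m>0$, and $h_i$ is the $i$th column of $H_1$. We set

$$
t_j=\mathrm{tr}\big((S^+)^j\big),\qquad q=\mathrm{tr}(S^2).
$$

The symbol $E$ stands for $E_{\theta,\Sigma}$, and $E^0$ is the expectation when the columns of $U$ are independent $N_p(0,\Sigma)$.

## 2. Orthogonally invariant estimators

Let $Q=(X-\theta)^\top\Omega(X-\theta)+\mathrm{tr}(\Omega S)$. Its density is proportional to $t^{k/2-1}f(t)$. For $k>4$, put

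$$
\kappa_1=(k-2)E[Q^{-1}],\qquad\kappa_2=(k-2)(k-4)E[Q^{-2}].
$$

**Lemma 2.1.** *Let $k>4$ and $j\in\{1,2\}$. If $h\ge0$ satisfies $h(\tau S)=\tau^{-j}h(S)$ for all $\tau>0$, then $E[h(S)]=\kappa_jE^0[h(S)]$.*

**Proof.** We have $\Sigma^{-1/2}(X-\theta,U)=Q^{1/2}(\xi,\Xi)$, where $(\xi,\Xi)$ is uniform on the unit sphere of $\mathbb R^k$ and independent of $Q$. Hence $E[h(S)]=E[Q^{-j}]\,E[h(\Sigma^{1/2}\Xi\Xi^\top\Sigma^{1/2})]$. The last factor does not depend on $f$, and $Q\sim\chi^2_k$ in the normal case. □

The singular values of $U$ are within constant factors of those of $\Sigma^{-1/2}U$. The second moments of an inverse $W_m(m+d,I_m)$ matrix are finite exactly when $d\ge4$ [22]. So $E^0[t_2]<\infty$ if and only if $d\ge4$, and Lemma 2.1 shows that (1.3) is the condition for finite risk. (If $k\le4$ the risk is infinite, since $\|\Xi\|^2$ is a beta variable with no moment of order $-2$.) For the rest of this section we assume (1.3), so that $0<\kappa_1,\kappa_2<\infty$.

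Call $D$ scale equivariant if $D(\tau S)=\tau^{-1}D(S)$. For such a $D$ with $E^0\|D\|^2<\infty$, Lemma 2.1 gives

$$
R(aD)=a^2\kappa_2\,E^0\|D\|^2-2a\kappa_1\,E^0\langle D,\Omega\rangle+\|\Omega\|^2.\tag{2.1}
$$

**Remark 2.1.** By Fubini's theorem,

$$
\lambda:=\frac{\kappa_1}{\kappa_2}=\frac{\int_0^\infty t^{k/2-3}F(t)\,dt}{\int_0^\infty t^{k/2-3}f(t)\,dt},
$$

so $\lambda\le b$ under (1.4). By (2.1), the risk difference between two scale equivariant estimators $\lambda D$ and $\lambda D'$ is $\lambda\kappa_1$ times the normal risk difference between $D$ and $D'$. For scale equivariant functions of $S$, Theorem 2.1 of [11] therefore holds without (1.4), with $\lambda$ in place of $b$. The resulting condition still depends on $f$ and $a$.

Formula (2.1) indicates how to remove this dependence. It is enough to increase $E^0\langle D,\Omega\rangle$ without increasing $E^0\|D\|^2$. We therefore correct $S^+$ and then restore its norm. For $c\ge0$, let

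$$
D_c=\frac{\|S^+\|}{\|S^++cS/q\|}\Big(S^++\frac cqS\Big).\tag{2.2}
$$

Since $\langle S^+,S\rangle=m$, we have $D_c=\alpha\,(S^++cS/q)$ with

$$
\alpha=(1+Kz)^{-1/2},\qquad K=c(2m+c),\qquad z=\frac1{q\,t_2}.
$$

The Cauchy–Schwarz inequality gives $z\le m^{-2}$. Together with $\sqrt{1+Kz}-1\le Kz/2$, this yields

$$
\frac m{m+c}\le\alpha\le1,\qquad0\le\frac{1-\alpha}z\le\frac{\alpha K}2.\tag{2.3}
$$

The following Stein–Haff type identities hold whether or not $S$ is singular. They are proved in Appendix A.1.

**Lemma 2.2.** *For $d\ge4$,*

$$
E^0\langle S^+,\Omega\rangle=E^0\big[(d-2)t_2-t_1^2\big],\qquad E^0\langle S/q,\Omega\rangle=(np-4)E^0[1/q],\tag{2.4}
$$

*and $E^0\langle D_c-S^+,\Omega\rangle=E^0[\eta_c/q]$, where*

$$
\eta_c=\alpha c(np-4)-\frac{1-\alpha}z\Big(d-2-\frac{t_1^2}{t_2}\Big)-2\alpha^3K\Big(\frac{t_4}{t_2^2}-mz\Big).\tag{2.5}
$$

With $x_+=\max(x,0)$, define

$$
c_*=\frac{(m^2-m-4)_+}{d+1},
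$$

which is positive exactly when $m\ge3$.

**Proposition 2.1.** *Assume (1.3) and $m\ge3$, and let $a,c>0$. Then $aD_c$ improves on $aS^+$ if and only if $c\le2c_*$.*

**Proof.** As $\|D_c\|=\|S^+\|$, (2.1) and Lemma 2.2 give

$$
R(aS^+)-R(aD_c)=2a\kappa_1E^0[\eta_c/q].
$$

Because $np-4-(d+1)m=m^2-m-4$, we have

$$
c(np-4)-\tfrac12(d+1)K=c(d+1)(c_*-c/2).
$$

Use $t_1^2\ge t_2$, $t_4\le t_2^2$, $z>0$, $d>3$ and (2.3) in (2.5). This gives

$$
\eta_c>\alpha\big\{c(np-4)-\tfrac12(d-3)K-2K\big\}=\alpha\,c\,(d+1)(c_*-c/2),\tag{2.6}
$$

which proves sufficiency.

For necessity, take $\Sigma_\varepsilon=\mathrm{diag}(I_{m-1},\varepsilon I_{p-m+1})$ and $U=\Sigma_\varepsilon^{1/2}Z$, where $Z$ has independent standard normal entries. As $\varepsilon\downarrow0$, $S$ converges almost surely to a matrix $S_0$ of rank $m-1$. Thus $l_m\to0$ while $l_{m-1}$ has a positive limit. It follows that $z\to0$, $t_1^2/t_2\to1$, $t_4/t_2^2\to1$ and $(1-\alpha)/z\to K/2$. Hence $\eta_c\to c(d+1)(c_*-c/2)$.

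By (2.3) and $t_1^2\le mt_2$, $|\eta_c|$ is bounded by a constant. Moreover $q\ge\mathrm{tr}(S_0^2)\ge(\mathrm{tr}\,S_0)^2/(m-1)$, where $\mathrm{tr}\,S_0$ is chi-squared with $n(m-1)\ge6$ degrees of freedom. Dominated convergence therefore applies. If $c>2c_*$, it shows that $E^0[\eta_c/q]<0$ for small $\varepsilon$. □

When $p>n$, the matrix $D_c$ vanishes on the null space of $S$. The next lemma, proved in Appendix A.2, shows that on average $\Omega$ is largest on that space.

**Lemma 2.3.** *Let $p>n$ and let $f$ be nonincreasing. For $i\le n$ and any measurable $w(L)\ge0$,*

$$
E\big[w(L)\,\langle I_p-SS^+,\Omega\rangle\big]\ge(p-n)\,E\big[w(L)\,h_i^\top\Omega h_i\big].
$$

For an estimator $D=H_1\,\mathrm{diag}(\phi_1(L),\dots,\phi_m(L))\,H_1^\top$, define

$$
\overline D=D+\frac{\mathrm{tr}\,D}m\,(I_p-SS^+).\tag{2.7}
$$

Thus $\overline D$ assigns the mean of the $\phi_i$ to the null space of $S$, and $\overline D=D$ if $p\le n$.

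**Proposition 2.2.** *Assume (1.3) and $p>n$. Let $D$ be as above, with all $\phi_i\ge0$ and $E\|D\|^2<\infty$. If $D$ is scale equivariant, or if $f$ is nonincreasing, then*

$$
\|\overline D\|^2\le\frac pn\|D\|^2,\qquad E\langle\overline D,\Omega\rangle\ge\frac pn\,E\langle D,\Omega\rangle.\tag{2.8}
$$

*In particular, $\sqrt{n/p}\;\overline D$ improves on $D$ unless $D=0$ almost surely.*

**Proof.** We have $\|\overline D\|^2=\|D\|^2+d\,(\mathrm{tr}\,D)^2/n^2\le(1+d/n)\|D\|^2$, and $1+d/n=p/n$.

For nonincreasing $f$, apply Lemma 2.3 with $w=\phi_i$ and sum over $i$:

$$
E\big[\mathrm{tr}\,D\;\langle I_p-SS^+,\Omega\rangle\big]\ge d\,E\langle D,\Omega\rangle.\tag{2.9}
$$

This is the second inequality in (2.8). If $D$ is scale equivariant, Lemma 2.1 carries (2.9) from the normal generator to any $f$. The last assertion follows by expanding the square in (1.2). □

Combining the two corrections, we define

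$$
D_*=\sqrt{\frac mp}\,\Big\{D_{c_*}+\frac{\mathrm{tr}\,D_{c_*}}m\,(I_p-SS^+)\Big\}.\tag{2.10}
$$

This matrix is positive definite and orthogonally invariant, and it depends only on $S$, $n$ and $p$. We can now state the main result.

**Theorem 2.1.** *Assume $|n-p|\ge4$.*

*(i) Let $p\ge3$. For every generator satisfying (1.3), every $a>0$ and every $(\theta,\Sigma)$,*

$$
R(aS^+)-R(aD_*)\ge2a\Big\{\Big(\sqrt{\frac pm}-1\Big)E\big[\mathrm{tr}(\Sigma^{-1}S^+)\big]+\kappa_1\sqrt{\frac pm}\;g(\Sigma)\Big\}>0,\tag{2.11}
$$

*where*

$$
g(\Sigma)=\frac{m\,\{(m^2-m-4)_+\}^2}{2n\,(np-4)\,\{(n+1)\,\mathrm{tr}(\Sigma^2)+(\mathrm{tr}\,\Sigma)^2\}}.
$$

*(ii) Let $p\le2$ and fix $a>0$. Suppose that an estimator $\delta(S)$ satisfies $R(\delta)\le R(aS^{-1})$ for every $\Sigma$ and every generator $f(t)\propto e^{-t/(2v)}$, $v>0$. Then $\delta(S)=aS^{-1}$ almost everywhere.*

*Consequently, some function of $S$ improves on $aS^+$ simultaneously for all generators satisfying (1.3) if and only if $p\ge3$.*

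**Proof.** (i) We first show that

$$
E\langle D_{c_*}-S^+,\Omega\rangle\ge\kappa_1\,g(\Sigma).\tag{2.12}
$$

If $m\le2$, both sides vanish. If $m\ge3$, then $m/(m+c_*)=m(d+1)/(np-4)$, so (2.3) and (2.6) give

$$
\eta_{c_*}\ge\frac m{m+c_*}\cdot\frac{(d+1)c_*^2}2=\frac{m(m^2-m-4)^2}{2(np-4)}.
$$

By Jensen's inequality $E^0[1/q]\ge1/E^0[q]$, and $E^0[q]=n(n+1)\,\mathrm{tr}(\Sigma^2)+n(\mathrm{tr}\,\Sigma)^2$. Lemmas 2.1 and 2.2 now give (2.12).

Next,

$$
\|D_*\|\le\|D_{c_*}\|=\|S^+\|,\qquad E\langle D_*,\Omega\rangle\ge\sqrt{p/m}\;E\langle D_{c_*},\Omega\rangle.
$$

This follows from Proposition 2.2 if $p>n$, and is trivial if $p<n$. Hence

$$
R(aS^+)-R(aD_*)\ge2a\big\{\sqrt{p/m}\;E\langle D_{c_*},\Omega\rangle-E\langle S^+,\Omega\rangle\big\},
$$

and (2.12) gives the first inequality in (2.11). If $m\ge3$, then $g(\Sigma)>0$. If $m\le2$, then $p>m$ and the first term in braces in (2.11) is positive.

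(ii) Put $D=\delta/a$, $\Psi=D-S^{-1}$ and $\Lambda=(v\Sigma)^{-1}$. Then $S\sim W_p(n,\Lambda^{-1})$ and the matrix to be estimated is $v\Lambda$. The hypothesis implies $E_\Lambda\|D\|^2<\infty$ and

$$
a\big\{E_\Lambda\|D\|^2-E_\Lambda\|S^{-1}\|^2\big\}\le2v\,E_\Lambda\langle\Psi,\Lambda\rangle
$$

for all $v>0$ and all positive definite $\Lambda$. Letting $v\to0$ and $v\to\infty$ with $\Lambda$ fixed, we obtain

$$
E_\Lambda\big[\|\Psi\|^2+2\langle\Psi,S^{-1}\rangle\big]\le0,\qquad E_\Lambda\langle\Psi,\Lambda\rangle\ge0\qquad\text{for all }\Lambda.\tag{2.13}
$$

Proposition A.1 in Appendix A.3 shows that, for $p\le2$, (2.13) forces $\Psi=0$ almost everywhere. □

**Remark 2.2.** The same limits, taken in $a$ instead of $v$, give another form of (ii). For $p\le2$ and the standard normal generator alone, $D=S^{-1}$ is the only function of $S$ such that $R(aD)\le R(aS^{-1})$ for all $a$ and $\Sigma$.

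The obstruction at $p=2$ concerns robustness only. If $f$ is known, each $aS^+$ can still be improved, by the following version of Dey's estimator.

**Corollary 2.1.** *Assume (1.3) and $m\ge2$. For $a>0$, let $a_1=\min\{a,\lambda(d-3)\}$ and $\beta=\lambda(m-1)(m+4)$. Then $a_1S^++\beta S/q$ improves on $aS^+$.*

**Proof.** If $a>a_1$, then (2.1), (2.4) and $t_1^2\ge t_2$ give $R(aS^+)-R(a_1S^+)\ge\kappa_2(a-a_1)^2E^0[t_2]$. In all cases,

$$
R(a_1S^++\beta S/q)-R(a_1S^+)=\kappa_2\beta\{\beta+2a_1m-2\lambda(np-4)\}E^0[1/q]\le-\kappa_2\beta^2E^0[1/q],
$$

because $np-4-m(d-3)=(m-1)(m+4)$. □

## 3. An Efron–Morris type estimator in the singular case

Except in the normal case, the columns of $U$ in (1.1) are dependent. When $p>n$, the correction (2.7) remains effective in a much larger model. Let

$$
U=\Sigma^{1/2}Z,\qquad OZ\overset d=Z\ \text{ for all }O\in\mathcal O_p,\qquad\mathrm{rank}\,Z=n\ \text{ a.s.}\tag{3.1}
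$$

Such a matrix $Z$ is called left-spherical [10]. The invariance holds in (1.1). It also holds when the columns of $U$ are independent and elliptical with scatter matrix $\Sigma$, possibly with different generators. It is preserved under multiplication on the right by a fixed matrix, so it holds for the residuals of a linear model with such errors.

Consider

$$
T=S^++\frac{\mathrm{tr}(S^+)}n\,(I_p-SS^+).\tag{3.2}
$$

As in [9] and [11, Section 3], $S^+$ is corrected by a scalar multiple of a projector. Here the projector is onto the null space of $S$.

**Theorem 3.1.** *Assume (3.1), $p\ge n+4$ and $E\|S^+\|^2<\infty$. For every $a>0$ and every $\Sigma$,*

$$
R\big(a\sqrt{n/p}\;T\big)\le R(aS^+)-2a\big(\sqrt{p/n}-1\big)E\big[\mathrm{tr}(\Sigma^{-1}S^+)\big]<R(aS^+),\tag{3.3}
$$

*and*

$$
\mathrm{tr}(\Sigma^{-2})-R(aT)\ge\frac pn\,\big\{\mathrm{tr}(\Sigma^{-2})-R(aS^+)\big\}.\tag{3.4}
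$$

**Proof.** As in Proposition 2.2, $\|T\|^2\le(p/n)\|S^+\|^2$. Both assertions then follow by expanding the square, once we prove that $E\langle T,\Omega\rangle\ge(p/n)E\langle S^+,\Omega\rangle$. This inequality says that

$$
\mu:=E\big[t_1\langle I_p-SS^+,\Omega\rangle-d\,\langle S^+,\Omega\rangle\big]\ge0.
$$

Write $Z=\Gamma J$ with $J=(Z^\top Z)^{1/2}$. By (3.1), $\Gamma$ is uniform on the $p\times n$ matrices with orthonormal columns and is independent of $J$. With $A=\Gamma^\top\Sigma\Gamma$, we have $U^\top U=JAJ$ and $U^\top\Omega U=J^2$. Since $S^+=U(U^\top U)^{-2}U^\top$ and $SS^+=U(U^\top U)^{-1}U^\top$, it follows that

$$
t_1=\mathrm{tr}(J^{-2}A^{-1}),\qquad\langle S^+,\Omega\rangle=\mathrm{tr}(J^{-2}A^{-2}),\qquad\langle SS^+,\Omega\rangle=\mathrm{tr}(A^{-1}).
$$

Therefore $\mu=E[\mathrm{tr}\{J^{-2}\Phi(A)\}]$, where

$$
\Phi(A)=\{\mathrm{tr}\,\Omega-\mathrm{tr}(A^{-1})\}A^{-1}-d\,A^{-2}.
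$$

The matrix $\Phi(A)$ is bounded. Its law is invariant under conjugation by $\mathcal O_n$, because $\Gamma O\overset d=\Gamma$ for $O\in\mathcal O_n$. Hence $E[\Phi(A)]=\gamma I_n$ for a number $\gamma$ depending only on $(n,p,\Sigma)$. Also $E[\mathrm{tr}\,J^{-2}]\le\|\Sigma\|\,E[t_1]<\infty$. Thus $\mu=\gamma\,E[\mathrm{tr}\,J^{-2}]$, and the sign of $\mu$ does not depend on the law of $Z$. For normal $Z$, (2.9) with $D=S^+$ gives $\mu\ge0$. □

The quantity $\mathrm{tr}(\Sigma^{-2})$ is the risk of the zero estimator. So (3.4) says that any gain of $aS^+$ over that estimator is multiplied by at least $p/n$. This factor cannot be increased, since equality holds when $\Sigma=I_p$ and $Z^\top Z=I_n$.

No analogue of (3.3) can hold over all left-spherical laws when $p<n$. In that case $ZZ^\top=I_p$ is possible, and $S^{-1}$ then has zero risk.

## 4. Examples of elliptically symmetric distributions

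We assume $d\ge4$ throughout. In the first three examples, at least one of the bounds on $F/f$ used in [11] fails, while Theorem 2.1(i) applies for all $p\ge3$.

**Example 4.1.** For a variance mixture of normals with mixing variable $V$, we have $\kappa_j=E[V^{-j}]$, so the only requirement is $E[V^{-2}]<\infty$. For the Student distribution with $\nu>0$ degrees of freedom, including the Cauchy distribution,

$$
\frac{F(t)}{f(t)}=\frac{\nu+t}{\nu+k-2},\qquad\kappa_1=1,\qquad\lambda=\frac\nu{\nu+2}.
$$

The ratio is unbounded, so (1.4) fails.

If instead the columns of $U$ are independent Student vectors and $p\ge n+4$, Theorem 3.1 applies. Indeed, $\|S^+\|^2$ is at most $\max_iV_i^{-2}$ times its normal counterpart, where the $V_i$ are the mixing variables.

**Example 4.2.** For the Kotz generator $f(t)\propto t^re^{-t/2}$ with $k+2r>4$,

$$
\kappa_1=\frac{k-2}{k+2r-2},\qquad\lambda=\frac{k+2r-4}{k-4}.
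$$

As $t\to0$, $F(t)/f(t)$ tends to infinity if $r>0$ and to zero if $r<0$.

**Example 4.3.** For the Pearson type II generator $f(t)\propto(1-t)^r\mathbb 1_{(0,1)}(t)$ with $r>-1$, we have $\kappa_1=k+2r$ and $\lambda=1/(k+2r-2)$. Here $F(t)/f(t)=(1-t)/(2r+2)$ has no positive lower bound.

The last example indicates the size of the improvement.

**Example 4.4.** Take the normal generator and $\Sigma=I_p$. By the inverse Wishart moments [22],

$$
E[t_1]=\frac m{d-1},\qquad E[t_2]=\frac{m(m+d-1)}{d(d-1)(d-3)}.
$$

The best multiple of $S^+$ therefore has $a=d(d-3)/(m+d-1)$ and risk $p-am/(d-1)$. For $(n,p)=(20,200)$ this risk exceeds $182$. With the same $a$, (2.11) gives $R(aD_*)<105$ and (3.4) gives $R(aT)<22$.

Now let $n=2p\to\infty$. Then $a/p\to1/2$, $c_*/n\to1/2$ and $R(aS^{-1})/p\to1/2$. By the Marčenko–Pastur law [16] and the convergence of the extreme eigenvalues [1], we have, in probability,

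$$
t_1\to1,\qquad nt_2\to4,\qquad n^{-2}\,\mathrm{tr}\,S\to\tfrac12,\qquad n^{-3}q\to\tfrac34.
$$

Hence $\alpha\to2/\sqrt5$ and $\mathrm{tr}\,D_*\to8/(3\sqrt5)$. The convergence also holds in mean, because $(\mathrm{tr}\,D_*)^2\le pt_2$ has bounded expectation. Since $R(aS^{-1})-R(aD_*)=2aE[\mathrm{tr}\,D_*-t_1]$,

$$
\frac{R(aD_*)}p\to\frac32-\frac8{3\sqrt5}\approx0.307.
$$

The limiting risk is about 38% below that of the best multiple of $S^{-1}$.

## 5. Concluding remarks

Under the loss (1.2), improving on $aS^+$ requires no knowledge of the generator when $p\ge3$ and the risk is finite. The estimator $D_*$ has at most the norm of $S^+$ and a larger expected inner product with $\Sigma^{-1}$. These two properties hold for every generator and are unaffected by the choice of $a$.

Three questions remain open. First, we do not claim that $aD_*$ is admissible, or that it attains the asymptotic optimality of the estimators in [3,4]. Second, Theorem 2.1(ii) concerns functions of $S$. The class considered in [11] also allows dependence on $X$, and we do not know whether this permits a robust improvement for $p=2$. Third, we do not know whether an improvement free of the generator exists for independent elliptical observations when $p<n$.

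## Appendix

### A.1. Differential expressions

**Proof of Lemma 2.2.** We use Stein's identity in the form

$$
E^0\langle UB^\top,\Omega\rangle=E^0[\mathrm{div}\,B],\qquad\mathrm{div}\,B=\sum_{i,j}\frac{\partial B_{ij}}{\partial U_{ij}},\tag{A.1}
$$

for the three $p\times n$ matrix functions

$$
B_1=(S^+)^2U,\qquad B_2=U/q,\qquad B_3=\alpha(B_1+cB_2).
$$

For these, $UB^\top$ equals $S^+$, $S/q$ and $D_c$, respectively. We compute the divergences first and then justify (A.1).

Let $Y=U$ if $p>n$ and $Y=U^\top$ if $p<n$. Then $Y$ is $(m+d)\times m$ and $W=Y^\top Y$ is invertible. Under the same identification, $B_1=YW^{-2}$ and $B_2=Y/q$, with $t_j=\mathrm{tr}(W^{-j})$ and $q=\mathrm{tr}(W^2)$. Transposition does not affect the divergence.

The derivative of $YW^{-2}$ in the direction $A$ is

$$
AW^{-2}-YW^{-1}(A^\top Y+Y^\top A)W^{-2}-YW^{-2}(A^\top Y+Y^\top A)W^{-1}.\tag{A.2}
$$

The linear map $A\mapsto MAN$ has trace $\mathrm{tr}\,M\,\mathrm{tr}\,N$, and the map $A\mapsto MA^\top N$ has trace $\mathrm{tr}(M^\top N)$. Hence

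$$
\mathrm{div}\,B_1=(m+d)t_2-(t_2+mt_2)-(t_2+t_1^2)=(d-2)t_2-t_1^2.
$$

Next, $\nabla q=4YW$ and $\nabla t_2=-4YW^{-3}$. It follows that $\mathrm{div}\,B_2=(np-4)/q$ and

$$
\nabla\alpha=-2\alpha^3Kz\Big(\frac{YW^{-3}}{t_2}-\frac{YW}q\Big).\tag{A.3}
$$

Thus $\langle\nabla\alpha,B_2\rangle=0$ and $\langle\nabla\alpha,B_1\rangle=-2\alpha^3Kz\,(t_4/t_2-m/q)$, so that

$$
\mathrm{div}\,B_3-\mathrm{div}\,B_1=\frac{\alpha c(np-4)}q-(1-\alpha)\{(d-2)t_2-t_1^2\}-2\alpha^3Kz\Big(\frac{t_4}{t_2}-\frac mq\Big).
$$

Since $qt_2=1/z$, the right-hand side is $\eta_c/q$.

It remains to justify (A.1). Each $B_i$ is smooth on the matrices of rank $m$. The remaining matrices form an algebraic set of codimension $d+1\ge2$, so almost every line parallel to a coordinate axis avoids them. Let $\sigma=l_m^{1/2}$. By (A.2) and (A.3), $\|B_i\|\le C\sigma^{-3}$ and the first derivatives of $B_i$ are bounded by $C\sigma^{-4}$, for a constant $C$. We have $E^0[\sigma^{-4}]\le E^0[t_2]<\infty$, and Hölder's inequality gives $E^0[(1+\|U\|)\sigma^{-3}]<\infty$. Integration by parts along almost every coordinate line, followed by Fubini's theorem, yields (A.1). □

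### A.2. An ordering inequality

**Proof of Lemma 2.3.** The density of $U$ is $|\Sigma|^{-n/2}\tilde f(\mathrm{tr}(\Omega S))$, where $\tilde f(t)=\int_{\mathbb R^p}f(\|x\|^2+t)\,dx$ is nonincreasing. Lebesgue measure is invariant under $U\mapsto OU$ for $O\in\mathcal O_p$. So, given $L$, we may take $h_1,\dots,h_n$ to be the first $n$ columns of a matrix $H=(h_1,\dots,h_p)\in\mathcal O_p$ whose density with respect to Haar measure is proportional to

$$
\tilde f\Big(\sum_{r\le n}l_r\omega_r\Big),\qquad\omega_r=h_r^\top\Omega h_r.
$$

Fix $i\le n<j$ and put $\zeta=\sum_{r\le n,\,r\ne i}l_r\omega_r$. Exchanging columns $i$ and $j$ preserves both Haar measure and $\zeta$. Therefore

$$
\int(\omega_j-\omega_i)\tilde f(\zeta+l_i\omega_i)\,dH=\frac12\int(\omega_j-\omega_i)\big\{\tilde f(\zeta+l_i\omega_i)-\tilde f(\zeta+l_i\omega_j)\big\}\,dH\ge0.
$$

Thus $E[\omega_j\mid L]\ge E[\omega_i\mid L]$. Sum over $j>n$ and use $\sum_{j>n}\omega_j=\langle I_p-SS^+,\Omega\rangle$. Multiplying by $w(L)$ and taking expectations gives the result. □

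### A.3. Dimensions one and two

**Proposition A.1.** *Let $p\le2$, $n\ge p+4$ and $S\sim W_p(n,\Lambda^{-1})$. Let $\Psi(S)$ be a measurable symmetric matrix function with $E_\Lambda\|\Psi\|^2<\infty$ for all $\Lambda$. If $\Psi$ satisfies (2.13), then $\Psi=0$ almost everywhere.*

**Proof.** *The case $p=1$.* Use $1/S=\frac12\int_0^\infty e^{-uS/2}\,du$ and Fubini's theorem, which applies because $E_\Lambda[|\Psi|/S]<\infty$. We obtain

$$
E_\Lambda[\Psi/S]=\frac12\int_0^\infty\Big(\frac\Lambda{\Lambda+u}\Big)^{n/2}E_{\Lambda+u}[\Psi]\,du\ge0,
$$

by the second inequality in (2.13). The first inequality then gives $E_\Lambda[\Psi^2]=0$.

*The case $p=2$.* Here $n\ge6$. We mix the two inequalities in (2.13) over two different priors, chosen so that the terms in $\langle\Psi,S^{-1}\rangle$ cancel. Integrals in $S$ are over the positive definite cone. For functions of the eigenvalues, $dS$ may be replaced by a constant times $|l_1-l_2|\,dl_1\,dl_2$ [17, Theorem 3.2.17], and $|l_1-l_2|\le(1+l_1)(1+l_2)$.

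*Step 1: conjugate mixtures.* Put $\nu=n-2$. For $0<u\le\varepsilon$, let

$$
w_u(S)=|S|^{(n-3)/2}\,|S+uI_2|^{-\nu/2}\,e^{-\varepsilon\,\mathrm{tr}(S)/2}.
$$

Since $n\ge6$,

$$
l^{(n-3)/2}(l+u)^{-\nu/2}\le l^{3/2}(l+u)^{-2}\le l^{-1/2}.\tag{A.4}
$$

As $\int_0^\infty l^{-1/2}(l+u)^{-2}\,dl=\frac\pi2u^{-3/2}$, it follows that

$$
\int(1+\|S^{-1}\|^2)\,w_u\,dS\le C_\varepsilon\,u^{-3/2}.\tag{A.5}
$$

Let $\pi_u(dV)\propto|V|^{(\nu-3)/2}e^{-u\,\mathrm{tr}(V)/2}\,dV$ on the positive definite cone. By the Wishart integral, it can be normalized so that

$$
\int e^{-\mathrm{tr}(VS)/2}\,\pi_u(dV)=|S+uI_2|^{-\nu/2},
$$

$$
\int Ve^{-\mathrm{tr}(VS)/2}\,\pi_u(dV)=\nu\,|S+uI_2|^{-\nu/2}(S+uI_2)^{-1}.
$$

Write (2.13) with the unnormalized density $|S|^{(n-3)/2}e^{-\mathrm{tr}(\Lambda S)/2}$, take $\Lambda=\varepsilon I_2+V$, and integrate with respect to $\pi_u$.

The first inequality in (2.13) is $E_\Lambda\|S^{-1}+\Psi\|^2\le E_\Lambda\|S^{-1}\|^2$. By Tonelli's theorem and (A.5), it gives

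$$
\int\|\Psi\|^2w_u\,dS\le4C_\varepsilon\,u^{-3/2}.\tag{A.6}
$$

We also have $|\langle\Psi,V\rangle|\le\|\Psi\|\,\mathrm{tr}\,V$ and $\mathrm{tr}\{(S+uI_2)^{-1}\}\le\sqrt2\,\|S^{-1}\|$. So all the mixed integrals converge absolutely, and their absolute versions are $O(u^{-3/2})$ for fixed $\varepsilon$. Fubini's theorem gives

$$
\int\langle\Psi,S^{-1}\rangle\,w_u\,dS\le-\frac12\int\|\Psi\|^2w_u\,dS,\tag{A.7}
$$

$$
\int\big\langle\Psi,\ \varepsilon I_2+\nu(S+uI_2)^{-1}\big\rangle\,w_u\,dS\ge0.\tag{A.8}
$$

*Step 2: mixing over $u$.* Let $s=7/4$. Let $\rho(du)=s\varepsilon^{-s}u^{s-1}\,du$, a probability measure on $(0,\varepsilon)$, and put $\bar w=\int w_u\,\rho(du)$. Since $s>3/2$, the function $u^{-3/2}$ is $\rho$-integrable. Hence (A.7) and (A.8) may be integrated with respect to $\rho$.

Integrating $\partial(u^sw_u)/\partial u$ over $(0,\varepsilon)$ gives

$$
\nu\int\Big(\frac u{l_1+u}+\frac u{l_2+u}\Big)w_u\,\rho(du)=2s\,(\bar w-w_\varepsilon).
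$$

For $\{i,j\}=\{1,2\}$, we have

$$
\frac1{l_i+u}=\frac1{l_i}\Big(1-\frac u{l_1+u}-\frac u{l_2+u}\Big)+\frac u{l_i(l_j+u)}.
$$

Let $N_u=uS^{-1}(S+uI_2)/|S+uI_2|$. Its eigenvalues are $u/\{l_i(l_j+u)\}$, so $\|N_u\|\le\|S^{-1}\|$. The last two displays give

$$
\nu\int(S+uI_2)^{-1}w_u\,\rho(du)=\big\{(\nu-2s)\bar w+2s\,w_\varepsilon\big\}S^{-1}+\nu\int N_uw_u\,\rho(du).\tag{A.9}
$$

Integrate (A.8) with respect to $\rho$ and insert (A.9). The coefficient of $S^{-1}$ is a positive mixture of the $w_u$, because $\nu-2s\ge1/2$. We may therefore apply (A.7) to that term, and we obtain

$$
\int\|\Psi\|^2\,\bar w\,dS\le4\iint\|\Psi\|\,\|\varepsilon I_2+\nu N_u\|\,w_u\,dS\,\rho(du).\tag{A.10}
$$

The left-hand side is finite by (A.6).

*Step 3: a uniform bound.* There is a constant $C_0$, depending only on $n$, such that

$$
\int\|\varepsilon I_2+\nu N_u\|^2\,w_u\,dS\le C_0\qquad\text{for all }0<u\le\varepsilon.\tag{A.11}
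$$

Indeed, by (A.4),

$$
\varepsilon^2\int w_u\,dS\le\varepsilon^2\int|S|^{-1/2}e^{-\varepsilon\,\mathrm{tr}(S)/2}\,dS,
$$

and the right-hand side is finite and independent of $\varepsilon$. For the other term, drop the exponential factor from $w_u$ and replace $S$ by $uS$. The factors $u^{-2}$ from $\|N_u\|^2$, $u^{-1}$ from the determinants and $u^3$ from $dS$ cancel. By (A.4), the resulting integral is at most a constant times

$$
\int_0^\infty\frac{l^{-1/2}}{1+l}\,dl\;\int_0^\infty\frac{l^{3/2}}{(1+l)^3}\,dl<\infty.
$$

*Step 4: passage to the limit.* By (A.10), (A.11) and the Cauchy–Schwarz inequality, $\int\|\Psi\|^2\bar w\,dS\le16C_0$. We have $w_\varepsilon\le\bar w\le|S|^{-1/2}$, and $w_\varepsilon\to|S|^{-1/2}$ pointwise as $\varepsilon\to0$. Fatou's lemma gives

$$
\mathcal I:=\int\|\Psi\|^2\,|S|^{-1/2}\,dS<\infty.
$$

Let $\mathcal K$ be a compact subset of the open cone. On $\mathcal K$ we have $\|\varepsilon I_2+\nu N_u\|\le C_{\mathcal K}\,\varepsilon$ for $u\le\varepsilon$. So the contribution of $\mathcal K$ to the right-hand side of (A.10) tends to zero with $\varepsilon$. On the complement of $\mathcal K$, use the Cauchy–Schwarz inequality and (A.11). Letting $\varepsilon\to0$, we obtain

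$$
\mathcal I\le4\Big(C_0\int_{\mathcal K^c}\|\Psi\|^2\,|S|^{-1/2}\,dS\Big)^{1/2}.
$$

As $\mathcal K$ increases to the whole cone, the right-hand side tends to zero. Hence $\mathcal I=0$ and $\Psi=0$ almost everywhere. □
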